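\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\D}{\mathsf D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Existence of Equilibria in the Heterogeneous $n$-Agent\\ Mean-Variance Investment Game over a Random Horizon}
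\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the investment game of Liang, Xiong and Yang, in which mean-variance agents with wealth-dependent risk aversion compete until an exponential time. Let $\lambda$ be the hazard rate and $r$ the interest rate. For any number of heterogeneous agents and $\lambda>2r$, we prove that a time-consistent closed-loop Nash equilibrium in affine strategies exists for all parameters outside an algebraic hypersurface. No smallness condition is needed, and the bound $2r$ cannot be lowered. We then consider compactly distributed types with positive idiosyncratic volatilities and squared Sharpe ratios below $\lambda/4$. Under an explicit bound on the competition weights, the heterogeneous mean-field game has a unique equilibrium among strategies that are affine in own wealth with a time-independent slope. Under the same conditions, $n$-agent equilibria exist for all large $n$ and converge to it at the rate $n^{-1/2}$. If the squared Sharpe ratios are at most $\lambda/6$, a mean competition weight of at most $1/2$ suffices, and $1/2$ is the best constant.

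\medskip\noindent\textit{MSC2020 Codes}: 91A15, 91A16, 91G10, 93E20.

\medskip\noindent\textit{Keywords}: mean-variance criterion; closed-loop equilibrium; random horizon; heterogeneous agents; mean-field game
\end{abstract}

\section{Introduction}

A mean-variance investor who makes a plan today will want to revise it tomorrow, since the variance does not obey the tower property. Following Strotz \cite{Strotz}, one can look for a strategy that none of the investor's future selves wishes to abandon. Basak and Chabakauri \cite{BC} found such strategies for constant risk aversion, and Bj\"ork, Khapko and Murgoci \cite{BKM} developed the general Markovian theory. Wealth-dependent risk aversion was treated by Bj\"ork, Murgoci and Zhou \cite{BMZ}. Landriault et al.\ \cite{LLLY} added a random horizon, which leads to a cubic equation for the proportion invested.

Investors also compare themselves with their peers. With exponential utility (Lacker and Zariphopoulou \cite{LZ}) or constant mean-variance risk aversion (Guan and Hu \cite{GH}), equilibrium positions do not depend on wealth, and the Nash condition is linear. More recently, Possama\"i and Rossato \cite{PR} proved convergence of symmetric time-inconsistent games to their mean-field limit, for bounded controlled drift and uncontrolled volatility. Cheng et al.\ \cite{CLWY} constructed an open-loop mean-field equilibrium with peer-dependent risk aversion and no common noise.

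The closest work is that of Liang, Xiong and Yang \cite{LXY}, who combine competition, wealth-dependent risk aversion and a random horizon. Their main theorem (Theorem 2.2 there) gives a best-response formula under a lower bound on the hazard rate that implies $\lambda>2r$. They solve the resulting fixed-point equations for identical agents and for two agents. They leave open the heterogeneous $n$-agent game, the heterogeneous mean-field game, and the rate of convergence. Their derivation treats the competitors' positions as constants, although in equilibrium these positions depend on wealth. Section \ref{sec:ex} shows that the resulting profile need not be an equilibrium, so we do not use their formulas.

In this paper we keep the dependence of the positions on wealth. The Nash condition then becomes a system of Riccati type for an $n\times n$ matrix. Even for time-consistent linear-quadratic games on an infinite horizon, the general results we know of for such systems need norm restrictions \cite{PMC} or are local \cite{HTGVH}. Our contributions are as follows.

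First, we prove global existence for heterogeneous agents (Theorem \ref{th:main}). Assume $\lambda>2r$, fix all other parameters, and multiply the positive idiosyncratic volatilities by a common factor. An affine equilibrium then exists for all but finitely many values of the factor. The proof follows an algebraic curve of solutions, an idea used by Harsanyi \cite{H} for finite games and in analytic bifurcation theory \cite{BT}. The new step is to show that the curve never loses square integrability, even where it passes through infinity.

Second, we treat the heterogeneous mean-field game and the convergence problem (Theorem \ref{th:mf}). For compactly distributed types with positive idiosyncratic volatilities and squared Sharpe ratios below $\lambda/4$, an explicit constant $\Lambda$ bounds an agent's response to a benchmark. If the competition weight $\phi$ satisfies $\E[\phi\Lambda]<1$, there is a unique mean-field equilibrium in the class of Definition \ref{def:mfe}. Moreover, exact $n$-agent equilibria exist for all large $n$ and converge at the rate $n^{-1/2}$.

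Finally, we show that some restriction on competition is necessary (Proposition \ref{prop:sharp}). For every $\phi>1/2$ there are populations of identical agents that have an equilibrium for every finite $n$ but no mean-field equilibrium in that class.

Section \ref{sec:n} treats the $n$-agent game and Section \ref{sec:mf} the mean-field game. Section \ref{sec:ex} contains the comparison with \cite{LXY}. The longer proofs are in the appendices.

\section{The $n$-agent game}\label{sec:n}

\subsection{Model formulation}

Let $n\ge2$, and let the filtration be generated by independent Brownian motions $W_1,\dots,W_n,B$. The horizon $\tau$ is independent of them and exponential with rate $\lambda>0$. Agent $i$ holds the amount $\pi_i$ in her own stock and the rest in a bond. Her wealth satisfies
\begin{equation}\label{eq:X}
\dd X_i=(rX_i+\beta_i\pi_i)\,\dd t+\pi_i(\xi_i\,\dd W_i+\sigma_i\,\dd B).
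\end{equation}
Here $r\ge0$, $\beta_i=b_i-r>0$ is the excess return, and $\xi_i,\sigma_i\ge0$ with $\xi_i+\sigma_i>0$. We write $X^x$ for the wealth vector started at $x\in\R^n$. Given a weight $\phi_i\in[0,1]$, her relative wealth is
\[
Z_i=X_i-\phi_i\bar X^n=\ell_i\cdot X,\qquad \bar X^n=\frac1n\sum_jX_j,\qquad \ell_i=e_i-\frac{\phi_i}{n}\mathbf 1 .
\]
With $\gamma_i>0$ and $\mu_{i1},\mu_{i2}\ge0$, her objective is
\[
J_i(x;\pi)=(\mu_{i1}x_i+\mu_{i2})\,\E[Z_i^x(\tau)]-\gamma_i\operatorname{Var}[Z_i^x(\tau)].
\]
Since $\tau$ is memoryless, it suffices to start at time $0$.

\begin{definition}\label{def:eq}
An affine profile $\pi(x)=Kx+k$ is \emph{admissible} if $\E|X^x(\tau)|^2<\infty$ for all $x$. It is an \emph{affine equilibrium} if, in addition, for all $i$, $x\in\R^n$ and $y\in\R$,
\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\big(J_i(x;\pi)-J_i(x;\pi^\epsilon)\big)\ge0 .
\]
In $\pi^\epsilon$, agent $i$ holds the amount $y$ on $[0,\epsilon)$ and then returns to her feedback rule. The other agents use their feedback rules throughout.
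\end{definition}

This is the notion in \cite{LXY}, with the whole wealth vector as the state. For $n>2$, an agent's own wealth and the average of the others do not in general form a Markov process.

Put
\[
\D=\diag(\beta_i),\qquad \Sigma=\diag(\xi_i^2)+\sigma\sigma^\top,\qquad m_i=\frac{\mu_{i1}}{2\gamma_i},\qquad \nu_i=\frac{\mu_{i2}}{2\gamma_i}.
\]
Let $\cH$ be the Hilbert space of progressively measurable processes with $\|U\|^2:=\E|U(\tau)|^2<\infty$. Suppose that two It\^o processes $U,V$, their drifts $\dot U,\dot V$ and their diffusion vectors $U^\sharp,V^\sharp$ all lie in $\cH$. Then It\^o's formula gives the \emph{product rule}
\begin{equation}\label{eq:prod}
\lambda\ip UV=\lambda U(0)V(0)+\ip{\dot U}{V}+\ip{U}{\dot V}+\ip{U^\sharp}{V^\sharp}.
\end{equation}

\subsection{Best responses}

Let $\circ$ denote the entrywise product. For symmetric $P$, set
\[
A=rI+\D K,\qquad \cL_KP=A^\top P+PA+K^\top(\Sigma\circ P)K .
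\]
Let $\alpha(K)$ be the largest real part of an eigenvalue of $\cL_K$. We call $K$ \emph{stable} if $\alpha(K)<\lambda$. For stable $K$, define $g_i=(g_{ij})_j$, $P_i$ and $f_i=(f_{ij})_j$ by
\begin{equation}\label{eq:gPf}
\begin{gathered}
(\lambda-A^\top)g_i=\lambda\ell_i,\qquad (\lambda-\cL_K)P_i=\lambda\ell_i\ell_i^\top,\\
(\lambda-A^\top)f_i=\big(P_i\D+K^\top(\Sigma\circ P_i)\big)k .
\end{gathered}
\end{equation}

\begin{theorem}[Verification theorem]\label{th:ver}
The profile $Kx+k$ is admissible if and only if $K$ is stable. In that case it is an equilibrium if and only if, for every $i$,
\begin{align}
e_i^\top\big[\D P_i+(\Sigma\circ P_i)K\big]&=\beta_ig_{ii}(m_ie_i+g_i)^\top,\label{eq:slope}\\
\beta_if_{ii}+e_i^\top(\Sigma\circ P_i)k-\lambda^{-1}\beta_ig_{ii}\,g_i^\top\D k&=\beta_ig_{ii}\nu_i.\label{eq:int}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:ver}. The \emph{slope equation} \eqref{eq:slope} involves only $K$ and is rational in it. Given $K$, the \emph{intercept equation} \eqref{eq:int} is linear in $k$.

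\subsection{Heterogeneous $n$-agent game}

\begin{theorem}\label{th:main}
Let $n\ge2$ and $\lambda>2r$.
\begin{itemize}
\item[(1)] Suppose $\xi_i>0$ for all $i$, the other parameters being arbitrary. Let $\mathcal G_\varsigma$ be the game in which every $\xi_i$ is replaced by $\varsigma\xi_i$. Then $\mathcal G_\varsigma$ has an affine equilibrium for all but finitely many $\varsigma\in(0,\infty)$.
\item[(2)] The parameter vectors with $\lambda>2r$ for which there is no affine equilibrium lie in the zero set of a nonzero polynomial. In particular, they form a nowhere dense set of Lebesgue measure zero.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. Its main idea is the following. Near the boundary of the stable set, every agent's objective is dominated by the same exploding second moment. The Nash condition then forces the agents to minimize its growth rate jointly. The minimal rate is at most $2r$, which is attained by holding only the bond. As $2r<\lambda$, no explosion can occur.

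\begin{remark}
The bound $2r$ cannot be lowered. For any affine profile,
\[
\frac{\dd}{\dd t}\E X_i^2\ge\Big(2r-\frac{\beta_i^2}{\varsigma^2\xi_i^2+\sigma_i^2}\Big)\E X_i^2 .
\]
So if $\lambda<2r$, no profile is admissible in $\mathcal G_\varsigma$ once $\varsigma$ is large. We do not know whether exceptional values of $\varsigma$ actually occur in part (1). Corollary \ref{cor:hom} and Theorem \ref{th:mf}(2) give cases without exceptions. We make no uniqueness claim for finite $n$.
\end{remark}

\subsection{Homogeneous $n$-agent game}

\begin{corollary}\label{cor:hom}
Let $\lambda>2r$, and let all agents have the same parameters, with $\xi>0$. Suppose that $\mu_2=0$, or that $r=0$ and $\mu_1>0$. Then a symmetric affine equilibrium exists for every $n\ge2$.
\end{corollary}

The proof is at the end of Appendix \ref{app:main}.

\section{The mean-field game}\label{sec:mf}

\subsection{Model formulation}

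The representative agent has a random type $\eta=(x_0,b,\xi,\sigma,\phi,\gamma,\mu_1,\mu_2)$, independent of $(W,B,\tau)$ and known at time $0$. Her wealth follows \eqref{eq:X} with $X(0)=x_0$. Write
\[
v=\sqrt{\xi^2+\sigma^2},\qquad \theta=\beta/v,\qquad \widehat W=(\xi W+\sigma B)/v,
\]
so that $\theta$ is the Sharpe ratio. The following assumption holds throughout this section.

\begin{assumption}\label{as}
We have $\lambda>2r$. The types lie in a compact set $\mathcal Z$ on which $\beta,\gamma,\xi>0$ and $4\theta^2<\lambda$.
\end{assumption}

We consider feedback strategies
\begin{equation}\label{eq:semi}
v\,\pi(t,x)=\kappa x+h(t),
\end{equation}
where $\kappa$ depends only on the type and $h\in\cH$ may depend on the whole past. This class contains the square-integrable affine functions of own and average wealth. We require that $X\in\cH$ and that, given the type, the wealth started from any $x$ lies in $\cH$.

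For a benchmark $Y\in\cH$, let $J(t,x;\pi)$ be $(\mu_1x+\mu_2)$ times the mean of $X(\tau)-Y(\tau)$, minus $\gamma$ times its variance. Both moments are conditional on $\mathcal F_t$ and $\tau>t$, with wealth restarted from $x$ at time $t$.

\begin{definition}\label{def:mfe}
A strategy \eqref{eq:semi} is a \emph{best response} to $Y$ if, for almost every type and $t$ and for all $x,y\in\R$, the quotient $\epsilon^{-1}(J(t,x;\pi)-J(t,x;\pi^\epsilon))$ has a nonnegative limit in probability as $\epsilon\downarrow0$. Here $\pi^\epsilon$ equals $y$ on $[t,t+\epsilon)$ and $\pi$ afterwards. The strategy is a \emph{mean-field equilibrium} (MFE) if it is a best response to $Y=\phi\bar X$, where $\bar X(t)=\E[X(t)\mid\mathcal F^B_t]$.
\end{definition}

\subsection{Best responses of the mean-field game}

In this subsection the type is fixed. For $\kappa\in\R$, put
\begin{gather*}
w=\theta+\kappa,\qquad \bar w=\sqrt{\lambda-2r+\theta^2},\qquad u=\lambda-r-\theta\kappa,\qquad \Delta=\bar w^2-w^2,\\
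a=\lambda/u,\qquad \tilde a=\lambda/\Delta,\qquad \psi(\kappa)=\tilde aw-\theta a(m+a).
\end{gather*}
Let $\Gamma(t,s)$ be the wealth at time $s$ when $h=0$ and $X(t)=1$. Then $\E\,\Gamma(t,s)^2=e^{(\lambda-\Delta)(s-t)}$, so the integrability requirement is $\Delta>0$. Since $2u=\lambda+\Delta+\kappa^2$, it implies $0<a<2$ and $\lambda\Delta\le u^2$. The equation $\psi=0$ is the one-agent cubic of \cite{LLLY}.

\begin{lemma}\label{lem:root}
The function $\psi$ has exactly one zero with $\Delta>0$. At this zero, $0<w<\bar w$ and $\psi'>0$.
\end{lemma}
\begin{proof}
We have $\psi<0$ for $w\le0$, and $\psi\to\infty$ as $w\uparrow\bar w$. It therefore suffices to show that $\psi'>0$ at every zero. At a zero, $w/\Delta=\theta(m+a)/u$, so
\[
\frac{\psi'}{\tilde aw}=\frac1w+\frac{2w}{\Delta}-\frac\theta u\cdot\frac{m+2a}{m+a}\ge\frac1w+\frac{2\theta}{u}(a-1).
\]
This is positive if $a\ge1$. If $a<1$, then $u>\lambda$ and $\kappa<0$, so $1/w>1/\theta>2\theta/u$.
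\end{proof}

At this zero, which is continuous in the type, define
\begin{equation}\label{eq:Lambda}
\omega=1-\frac{4\theta^2}{\lambda},\qquad 
\Lambda=\max\Big\{\omega^{-1/2},\ 2\Big(1+\omega\,\frac{\bar w-w}{\bar w+w}\Big)^{-1}\Big\}.
\end{equation}
For any $\kappa$ with $\Delta>0$, let $\cX h$ be the wealth generated by \eqref{eq:semi} from $X(0)=0$, and let $\cI h(t)=a\theta\int_0^th(s)\,\dd s$. Both are bounded operators on $\cH$. With stars denoting adjoints, put
\[
\cE=\tilde a+\tilde aw\,\cX^*-a\theta\,\cI^* .
\]

\begin{theorem}\label{th:br}
\begin{itemize}
\item[(1)] The strategy \eqref{eq:semi} is a best response to $Y$ if and only if $\psi(\kappa)=0$ and
\begin{equation}\label{eq:br}
\cE h=\theta a\nu+\lambda(\cX-\cI)^*Y .
\end{equation}
\item[(2)] Let $\psi(\kappa)=0$. Then $\cE$ is coercive, so \eqref{eq:br} has a unique solution. If $h,Y,\varrho\in\cH$ satisfy $\ip{\cE h}{h}\le\lambda\ip{Y}{(\cX-\cI)h}+\ip\varrho h$, then
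\[
\|\cX h\|\le\Lambda\|Y\|+C\|\varrho\|,\qquad \|h\|\le C(\|Y\|+\|\varrho\|),
\]
with $C$ uniform on $\mathcal Z$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:br}. From now on, $\kappa$ denotes the zero of $\psi$, and a subscript $i$ indicates the type $\eta_i$.

\subsection{Heterogeneous mean-field game}

\begin{theorem}\label{th:mf}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[(1)] If $\E[\phi\Lambda]<1$, there is a unique MFE.
\item[(2)] For each $\delta>0$ there are $n_0$ and $C$, depending only on $(\mathcal Z,r,\lambda,\delta)$, with the following property. If $n\ge n_0$ and $\eta_1,\dots,\eta_n\in\mathcal Z$ satisfy $\frac1n\sum_i\phi_i\Lambda_i\le1-\delta$, then the $n$-agent game has an affine equilibrium with
\[
|v_iK_{ii}-\kappa_i|\le C/n,\qquad |K_{ij}|\le C/n\quad(j\ne i),\qquad |k_i|\le C .
\]
\item[(3)] Let the $\eta_i$ be independent copies of $\eta$, with $\E[\phi\Lambda]=1-2\delta<1$. The inequality assumed in (2) then fails with probability exponentially small in $n$. Let $(X_i^\infty,\pi_i^\infty)$ be the MFE wealth and position of type $\eta_i$, driven by $(W_i,B)$. Whenever (2) applies, the equilibrium constructed there, started from the agents' initial wealths, satisfies
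\[
\max_i\big(\|X_i-X_i^\infty\|+\|\pi_i-\pi_i^\infty\|\big)\le C\Big(R_n+\frac1n\Big),\qquad
\|\bar X^n-\bar X\|\ge\frac{R_n}2-\frac Cn .
\]
These norms are conditional on the types, and $R_n=\|\frac1n\sum_jX_j^\infty-\bar X\|$ satisfies
\[
\E R_n^2=\frac1n\,\E|X(\tau)-\bar X(\tau)|^2 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:mf}. The lower bound shows that the rate $n^{-1/2}$ is exact for the average wealth, unless $X=\bar X$.

\begin{remark}\label{rem:half}
If $6\theta^2\le\lambda$, then $\omega\ge1/3$ and $\Lambda<2$. When this holds on $\mathcal Z$, the condition $\E\phi\le1/2$ implies $\E[\phi\Lambda]<1$, whatever the risk preferences are. Also, $w=\theta(m+a)\Delta/u\le2\theta(m+2)$, so $\Lambda\to1$ uniformly on $\mathcal Z$ as $\lambda\to\infty$. For large $\lambda$, the condition $\E\phi<1$ is therefore enough.
\end{remark}

\subsection{Homogeneous mean-field game}

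The constant $1/2$ in Remark \ref{rem:half} cannot be increased, even for identical agents.

\begin{proposition}\label{prop:sharp}
Fix $r,\lambda,\beta,v$ with $\lambda>2r$ and $4\theta^2<\lambda$. Let all agents have the same type, with $\phi\in(1/2,1]$, $\mu_2=0$ and $x_0\ne0$. If $m$ is large enough, and then $\xi>0$ is small enough (with $\sigma^2=v^2-\xi^2$), there is no MFE. Nevertheless, the $n$-agent game has an affine equilibrium for every $n\ge2$.
\end{proposition}

The proof is in Appendix \ref{app:sharp}.

\section{A numerical example}\label{sec:ex}

Take $n=2$ and
\[
r=0,\quad \lambda=6,\quad \beta_i=\xi_i=1,\quad \sigma_i=0,\quad \gamma_i=15,\quad (\phi_1,\phi_2)=(1,0),\quad (\mu_{11},\mu_{21})=(32,64).
\]
The values of $\mu_{i2}$ affect only the intercepts. In the notation of \cite{LXY}, $z=1$ solves the cubic equation of both agents. Their Assumption 2.1 holds, with $\mathfrak P_i=5$ and $\mathfrak Q=3$. Also $q_i=0$, $Q_1=-48$ and $k_{12}=1/32$. Their Theorem 2.2 therefore gives
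\[
K=\begin{pmatrix}1&y\\0&1\end{pmatrix},\qquad y=\frac1{64}.
\]
For a matrix of this form, \eqref{eq:gPf} gives
\[
g_{11}=\frac35,\qquad g_{12}=-\frac35+\frac{3y}{25},\qquad (P_1)_{11}=\frac12,\qquad (P_1)_{12}=\frac y4-\frac38 .
\]
The $(1,2)$ entry of \eqref{eq:slope} reads $\frac{3y}4-\frac38=\frac{9y}{125}-\frac9{25}$, and the other entries hold for every $y$. So the equilibrium value is $y=5/226$, about $42\%$ larger than $1/64$. The difference arises because agent 1 must anticipate that agent 2's position will change with her wealth.

\appendix

\section{Proof of Theorem \ref{th:ver}}\label{app:ver}

For $k=0$, It\^o's formula gives $x^\top e^{t\cL_K}(P)x=\E[X^x(t)^\top PX^x(t)]$. Hence $e^{t\cL_K}$ preserves positive semidefiniteness, and $Kx$ is admissible exactly when $K$ is stable. By Jensen's inequality, the eigenvalues of $A$ have real parts at most $\alpha(K)/2$.

For general $k$, the process $X^x-X^0$ follows the profile $Kx$, so admissibility implies stability. Conversely, if $K$ is stable, adding any process in $\cH$ to the positions keeps $X$ in $\cH$. To see this, apply It\^o's formula to $e^{-\lambda t}X^\top PX$ with $(\lambda-\cL_K)P=I$.

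Let $\mathcal A$ be the generator of $X$. The functions $G_i(x)=\E Z_i^x(\tau)$ and $H_i(x)=\E Z_i^x(\tau)^2$ are affine and quadratic, respectively. They solve $(\lambda-\mathcal A)G_i=\lambda\ell_i\cdot x$ and $(\lambda-\mathcal A)H_i=\lambda(\ell_i\cdot x)^2$. Comparing coefficients gives
\[
G_i(x)=g_i\cdot x+\lambda^{-1}g_i^\top\D k,\qquad H_i(x)=x^\top P_ix+2f_i\cdot x+H_i(0).
\]
The deviating profile is also affine on $[0,\epsilon)$, so its moments are smooth in $\epsilon$. Let $\mathcal A'$ be its generator, and let $d=y-\pi_i(x)$. By the Markov property, the deviation changes $G_i$ by $\epsilon(\mathcal A'-\mathcal A)G_i+o(\epsilon)$, and likewise for $H_i$. We have
\begin{align*}
(\mathcal A'-\mathcal A)G_i&=d\,\beta_ig_{ii},\\
(\mathcal A'-\mathcal A)H_i&=2d\,e_i^\top\big[\D(P_ix+f_i)+(\Sigma\circ P_i)\pi(x)\big]+d^2\Sigma_{ii}(P_i)_{ii}.
\end{align*}
Since $J_i=\gamma_i[2(m_ix_i+\nu_i)G_i+G_i^2-H_i]$, it follows that
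\[
J_i(x;\pi^\epsilon)-J_i(x;\pi)=\epsilon\gamma_i\big[2d\,\Phi_i(x)-d^2\Sigma_{ii}(P_i)_{ii}\big]+o(\epsilon),
\]
where
\begin{equation}\label{eq:Phi}
\Phi_i(x)=\beta_ig_{ii}\big(m_ix_i+\nu_i+G_i(x)\big)-e_i^\top\big[\D(P_ix+f_i)+(\Sigma\circ P_i)\pi(x)\big].
\end{equation}
As $P_i\ge0$, the profile is an equilibrium exactly when all $\Phi_i$ vanish identically. This is \eqref{eq:slope}--\eqref{eq:int}. \qed

\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:hom}}\label{app:main}

In the next three lemmas, $\lambda>2r$ and $n\ge1$. The vector $\beta\in\R^n$ is arbitrary, $\Sigma$ is any positive definite matrix, and the $\ell_i$ are any fixed vectors with no zero entry. The wealth process is the one with generator determined by $(\beta,\Sigma)$ and $\pi=Kx$. Constants are locally uniform in $(\beta,\Sigma)$ and independent of $K$.

\begin{lemma}\label{lem:est}
\begin{itemize}
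\item[(a)] If $P\ge0$ and $\cL_KP\le\lambda P$, then $\sum_jP_{jj}(Kx)_j^2\le C\,x^\top Px$. In particular, $P_{jj}K_{jl}^2\le CP_{ll}$.
\item[(b)] If $K$ is stable, then $(P_i)_{jj}\ge1/C$ and $P_j\le C(P_i+I)$ for all $i,j$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $c>0$ with $\Sigma\ge cI$.

(a) By the Schur product theorem, $\Sigma\circ P\ge c\diag(P_{jj})$. Put $S^2=\sum_jP_{jj}(Kx)_j^2$. Since $|(Px)_j|^2\le P_{jj}\,x^\top Px$, the hypothesis gives
\[
cS^2\le(\lambda-2r)\,x^\top Px+2|\beta|\,S\,(x^\top Px)^{1/2},
\]
and (a) follows.

(b) With $\zeta=\ell_i\circ\pi$, the product rule gives
\[
(\lambda-2r)\|Z_i\|^2=\lambda(\ell_i\cdot x)^2+2\ip{Z_i}{\beta\cdot\zeta}+\|\Sigma^{1/2}\zeta\|^2 .
\]
As $\ell_i$ has no zero entry, $(\ell_i\cdot x)^2+\|\pi\|^2\le C\|Z_i\|^2=Cx^\top P_ix$. As $\lambda>2r$, the same identity for $j$ gives $x^\top P_jx\le C(|x|^2+\|\pi\|^2)$. Both claims follow.
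\end{proof}

\begin{lemma}\label{lem:crit}
Let $K$ be any matrix. Let $\Pi_1,\dots,\Pi_n\ge0$ satisfy, for all $i,j$,
\[
\Pi_i\le C\Pi_j,\qquad \cL_K\Pi_i=\lambda\Pi_i,\qquad e_i^\top\big[\D\Pi_i+(\Sigma\circ\Pi_i)K\big]=0 .
\]
Then all $\Pi_i$ are zero.
\end{lemma}
\begin{proof}
Suppose not, and let $S=\{j:(\Pi_1)_{jj}>0\}$. Every $\Pi_i$ vanishes outside $S\times S$. Draw an arrow $l\to j$ when $K_{jl}\ne0$. Choose a strongly connected component $S'$ of the graph on $S$ from which no arrow leads to $S\setminus S'$. If $l\in S'$ and $K_{jl}\neq0$, then $j\in S'$ or $j\notin S$. Hence the $S'\times S'$ blocks of $K$ and of $\Pi_i$, $i\in S'$, satisfy the same hypotheses. We may thus assume that the graph is strongly connected and that all $\Pi_i$ are nonzero.

Let $\Pi\ge0$ be any nonzero solution of $\cL_K\Pi=\lambda\Pi$. By Lemma \ref{lem:est}(a) and strong connectedness, its diagonal is positive. The same lemma then gives $\ker\Pi\subset\ker K$. Conversely, $Kx=0$ implies $(\lambda-2r)x^\top\Pi x=0$. So $\ker\Pi=\ker K$.

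Take the largest $c$ with $\Pi_i-c\Pi_1\ge0$. This matrix solves the same equation and has a kernel strictly larger than $\ker K$. It is therefore zero. All the $\Pi_i$ are thus positive multiples of $\Pi_1$, and so $\D\Pi_1+(\Sigma\circ\Pi_1)K=0$. Substituting this into $\cL_K\Pi_1=\lambda\Pi_1$ gives
\[
(\lambda-2r)\Pi_1=-K^\top(\Sigma\circ\Pi_1)K\le0,
\]
which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\beta(z)$ and $\Sigma(z)$ be real analytic near $z=0$, with $\Sigma(0)>0$. Let $K(z)$ be meromorphic near $0$ and real for real $z$. Suppose that $K(z)$ is stable and solves \eqref{eq:slope} for small $z<0$. Then:
\begin{itemize}
\item[(a)] $K(z)$ is stable for all small real $z\ne0$, and also for $z=0$ if $K$ has no pole there.
\item[(b)] If $K(z)$ is symmetric, it has no pole at $0$.
\item[(c)] If $\beta(0)=0$ and $\Sigma(0)$ is diagonal, then $K(z)\to0$ as $z\to0$.
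\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1: rescaling.} The functions $g_i$ and $P_i$ are meromorphic in $z$. By Lemma \ref{lem:est}(b), $(P_1)_{jj}$ is of exact order $|z|^{-d_j}$ for some integer $d_j\ge0$. Put
\[
T=\diag\big(z^{\lfloor d_j/2\rfloor}\big),\quad \tilde K=T^{-1}KT,\quad \tilde P_i=TP_iT,\quad \tilde g_i=Tg_i,\quad \tilde\ell_i=T\ell_i .
\]
Since $T$ is diagonal, $\cL_{\tilde K}(TPT)=T(\cL_KP)T$. Hence $\alpha(\tilde K)=\alpha(K)$, and
\begin{equation}\label{eq:resc}
\begin{gathered}
(\lambda-r-\tilde K^\top\D)\tilde g_i=\lambda\tilde\ell_i,\qquad (\lambda-\cL_{\tilde K})\tilde P_i=\lambda\tilde\ell_i\tilde\ell_i^\top,\\
e_i^\top\big[\D\tilde P_i+(\Sigma\circ\tilde P_i)\tilde K\big]=\beta_i\tilde g_{ii}(m_iTe_i+\tilde g_i)^\top .
\end{gathered}
\end{equation}
For $z<0$ we also have
\begin{equation}\label{eq:comp}
0\le\tilde P_j\le C(\tilde P_i+T^2).
\end{equation}
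Each diagonal entry of $\tilde P_1$ is of exact order $1$ or $|z|^{-1}$. Lemma \ref{lem:est}(a) gives $\tilde K_{jl}^2=O(|z|^{-1})$ as $z\uparrow0$. A meromorphic function with this growth has no pole, so $\tilde K$ is analytic at $0$. Since $K_{jl}K_{lj}=\tilde K_{jl}\tilde K_{lj}$, this proves (b).

Write $K_0=\tilde K(0)$. By continuity, $\alpha(K_0)\le\lambda$. So the eigenvalues of $rI+\D(0)K_0$ have real parts at most $\lambda/2$, and each $\tilde g_i$ is analytic at $0$.

\textbf{Step 2: the $\tilde P_i$ have no pole.} By \eqref{eq:comp}, they have at most simple poles. By \eqref{eq:resc} and \eqref{eq:comp}, the limits $\Pi_i=\lim_{z\uparrow0}|z|\tilde P_i$ satisfy the hypotheses of Lemma \ref{lem:crit} for $K_0$. They therefore vanish. Thus all $\tilde P_i$ are analytic at $0$, and $\tilde P_1(0)$ has a positive diagonal.

\textbf{Step 3: $K_0$ is stable.} All quantities in this step are evaluated at $z=0$. Put
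\[
P_*=\int_0^\infty\lambda e^{-\lambda t}e^{t\cL_{K_0}}\big(\tilde\ell_1\tilde\ell_1^\top\big)\,\dd t .
\]
By \eqref{eq:resc}, the integral over $[0,t]$ equals $\tilde P_1-e^{-\lambda t}e^{t\cL_{K_0}}\tilde P_1\le\tilde P_1$. So the integral converges. Its integrand is an exponential polynomial, and therefore decays exponentially. In particular, $(\lambda-\cL_{K_0})P_*=\lambda\tilde\ell_1\tilde\ell_1^\top$.

Let $U=\{j:(P_*)_{jj}=0\}$. Lemma \ref{lem:est}(a) shows that $(K_0)_{jl}=0$ for $j\notin U$ and $l\in U$. So the coordinate subspace $\R^U$ is invariant under $K_0$. For $j\in U$, the $(j,j)$ entry of the integrand vanishes at $t=0$. This means $\tilde\ell_{1j}=0$, that is, $T_{jj}=0$. Consequently every $\tilde\ell_i$ vanishes on $\R^U$, and by invariance so does every $\tilde g_i$.

By \eqref{eq:resc} and \eqref{eq:comp}, the $U\times U$ blocks of $\tilde P_i$, $i\in U$, now satisfy the hypotheses of Lemma \ref{lem:crit}. They are therefore zero, and by \eqref{eq:comp} so is the corresponding block of $\tilde P_1$. By Step 2, $U$ must be empty.

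Lemma \ref{lem:est}(a) now gives $|K_0x|^2\le C'x^\top P_*x$ for some $C'$. Under the profile $K_0x$,
\[
\int_0^\infty e^{-\lambda t}\,\E[X^\top P_*X]\,\dd t=\int_0^\infty\lambda te^{-\lambda t}\,\E(\tilde\ell_1\cdot X)^2\,\dd t<\infty .
\]
Hence $\pi\in\cH$. Since $\lambda>2r$, also $X\in\cH$. So $K_0$ is stable, and (a) follows from $\alpha(K)=\alpha(\tilde K)$ and continuity.

\textbf{Step 4: proof of (c).} At $z=0$, \eqref{eq:resc} reads $\Sigma_{ii}(\tilde P_i)_{ii}\,e_i^\top K_0=0$. Lemma \ref{lem:est}(b) gives $(P_1)_{ii}\le C(P_i)_{ii}$, so $\tilde P_i(0)_{ii}>0$ by Step 2. Hence $K_0=0$, and $(\lambda-2r)\tilde P_1(0)=\lambda\tilde\ell_1(0)\tilde\ell_1(0)^\top$. This matrix has a positive diagonal, so $T(0)$ is invertible. Thus $T=I$ and $K=\tilde K\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $\rho=1/\varsigma$ and replace $\pi$ by $\rho\pi$. The game $\mathcal G_\varsigma$ becomes the game with excess returns $\rho\beta$ and covariance matrix $\diag(\xi_i^2)+\rho^2\sigma\sigma^\top$. These data make sense for all real $\rho$. In Steps 1--3 we assume that all $\phi_i>0$, so that no $\ell_i$ has a zero entry.

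\textbf{Step 1: the curve.} Write \eqref{eq:slope} as $F(\rho,K)=0$. The map $F$ is rational with real coefficients and is regular at the origin. The $i$th row of $F(0,K)$ is $\xi_i^2(P_i)_{ii}\,e_i^\top K$, and $(P_i)_{ii}=\lambda\ell_{ii}^2/(\lambda-2r)>0$ at $K=0$. So $F(0,0)=0$, and $\partial_KF(0,0)$ is invertible.

After clearing denominators, we obtain a complex algebraic set which near the origin is a smooth graph over $\rho$. Its irreducible component through the origin is a curve invariant under complex conjugation. The normalization of the projective closure of this curve is a compact connected Riemann surface $\mathcal R$ (see \cite{S}). Conjugation lifts to an antiholomorphic involution of $\mathcal R$, whose fixed set is a disjoint union of real analytic circles.

The functions $\rho$ and $K_{jl}$ are meromorphic on $\mathcal R$ and real on these circles, and $F(\rho,K)\equiv0$. The origin is a smooth point, so it has exactly one preimage $o$. This point lies on one of the circles, and $\rho$ is a local coordinate at $o$.

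\textbf{Step 2: following the curve.} Leave $o$ along its circle in the direction $\rho>0$. Let $o'$ be the first subsequent point at which $\rho\in\{0,\infty\}$, and let $\mathcal C$ be the open arc from $o$ to $o'$.

Near $o$, the matrix $K$ is stable, because $\alpha(0)=2r<\lambda$. Suppose that $K$ is stable, apart from its poles, on the part of $\mathcal C$ before some point of $\mathcal C$. Lemma \ref{lem:cont}(a), in a real local coordinate at that point, extends this property to the point and beyond it. By connectedness, $K$ is stable on all of $\mathcal C$ apart from its poles.

If $\rho(o')=0$, then Lemma \ref{lem:cont}(c) gives $K(o')=0$, and hence $o'=o$. This is impossible, because $\rho<0$ on the other side of $o$. So $\rho(o')=\infty$, and $\rho$ maps $\mathcal C$ onto $(0,\infty)$.

\textbf{Step 3: the intercept.} Equation \eqref{eq:int} is a linear system for $k$, with a matrix $N(\rho,K)$ that is rational in its arguments. At the origin, $N=\diag(\xi_i^2(P_i)_{ii})$ is invertible. So $\det N$ is a nonzero meromorphic function on $\mathcal R$ and has finitely many zeros. Remove these zeros and the finitely many poles of $K$ from $\mathcal C$. By Theorem \ref{th:ver}, every remaining point gives an equilibrium. Only finitely many values of $\rho$ are lost.

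\textbf{Step 4: zero weights.} In general, let $I_+=\{i:\phi_i>0\}$. We look for $K$ whose row $j$ is a multiple of $e_j^\top$ for each $j\notin I_+$. Consider the diagonal blocks indexed by $I_+$ and by the singletons $\{j\}$, $j\notin I_+$. By the triangular structure, each block must solve its own slope equation, with the vectors $\ell_i$ restricted to that block. These restricted vectors have no zero entry. Also, $K$ is stable if all the blocks are. Apply Steps 1 and 2 to the collection of blocks, using Lemma \ref{lem:cont} for each block.

The remaining equations in \eqref{eq:slope} are the entries $(i,j)$ with $i\in I_+$ and $j\notin I_+$. They are affine in the remaining unknowns $K_{lj}$, $l\in I_+$. Indeed, $g_{ij}$ and $(P_i)_{ij}$ are affine in these unknowns, while $g_{ii}$ and $(P_i)_{il}$ for $l\in I_+$ do not depend on them. At the origin these equations read $\xi_i^2(P_i)_{ii}K_{ij}=0$. As in Step 3, they have a meromorphic solution on $\mathcal R$ that vanishes at $o$. Step 3 then applies to the full matrix $K$. This proves (1).

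\textbf{Step 5: proof of (2).} Stability and \eqref{eq:gPf}--\eqref{eq:int} are semialgebraic conditions. By the Tarski--Seidenberg theorem, the set of parameters without an affine equilibrium is semialgebraic. By (1), it has empty interior. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial \cite[Chapter 2]{BCR}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hom}]
If $\phi=0$, apply the preceding proof to a single $1\times1$ block. If $\phi>0$, local uniqueness at the origin shows that $K$ commutes with all permutation matrices near $o$, and hence on $\mathcal R$. In both cases the matrix is symmetric, so by Lemma \ref{lem:cont}(b) it has no pole on $\mathcal C$. Thus \eqref{eq:slope} has a stable solution for every $\rho>0$.

If $\mu_2=0$, take $k=0$. If $r=0$ and $\mu_1>0$, shift each wealth by $\mu_2/\mu_1$. This preserves the dynamics and reduces the problem to $\mu_2=0$, up to a term in $J_i$ that does not depend on the strategies.
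\end{proof}

\section{Proof of Theorem \ref{th:br}}\label{app:br}

\textbf{Step 1: adjoint processes.} We use backward equations in the manner of \cite{HJZ}, but for closed-loop deviations. Let $\Delta>0$, and let $X^{t,x}$ be the wealth restarted from $x$ at time $t$. It\^o's formula gives
\begin{align*}
G(t,x)&:=\E_t\int_t^\infty\lambda e^{-\lambda(s-t)}(X^{t,x}-Y)(s)\,\dd s=ax+g(t),\\
U(t,x)&:=\E_t\int_t^\infty\lambda e^{-\lambda(s-t)}\Gamma(t,s)(X^{t,x}-Y)(s)\,\dd s=\tilde ax+p(t),
\end{align*}
where
\[
g(t)=\E_t\int_t^\infty e^{-\lambda(s-t)}(a\theta h-\lambda Y)\,\dd s,\qquad
p(t)=\E_t\int_t^\infty e^{-\lambda(s-t)}\Gamma(t,s)(\tilde awh-\lambda Y)\,\dd s .
\]
Minkowski's inequality and $\Delta>0$ show that $g,p\in\cH$. By martingale representation they are It\^o processes, with drifts
\[
\dot g=\lambda g-a\theta h+\lambda Y,\qquad \dot p=up-\kappa q-\tilde awh+\lambda Y .
\]
Here $q$ is the coefficient of $\dd\widehat W$ in $\dd p$. It\^o's formula for $g^2$ and $p^2$ shows that their diffusion vectors lie in $\cH$. Applying \eqref{eq:prod} to $(g,\cI h')$ and to $(p,\cX h')$, for arbitrary $h'\in\cH$, gives
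\begin{equation}\label{eq:adj}
a\theta g=\cI^*(a\theta h-\lambda Y),\qquad \theta p+q=\cX^*(\tilde awh-\lambda Y).
\end{equation}
These formulas have two consequences that we use later. The adjoints do not change when independent Brownian motions are added to the filtration. They also map $\mathcal F^B$-adapted processes to $\mathcal F^B$-adapted processes.

Define
\begin{equation}\label{eq:Psi}
\Psi(t,x)=\theta a\big(mx+\nu+G(t,x)\big)-\theta U(t,x)-\tilde a\big(\kappa x+h(t)\big)-q(t).
\end{equation}
By \eqref{eq:adj},
\begin{equation}\label{eq:Psi2}
\Psi(\cdot,x)=-\psi(\kappa)x+\theta a\nu+\lambda(\cX-\cI)^*Y-\cE h .
\end{equation}

\textbf{Step 2: proof of (1).} Let $t$ be a mean-square Lebesgue point of $h$, $Y$, $p$ and $p^\sharp$, viewed as $L^2(\Omega)$-valued functions. Almost every $t$ has this property. Put $d=vy-\kappa x-h(t)$, and let $D_\epsilon$ be the change in wealth at time $t+\epsilon$ caused by the deviation. In $L^2(\Omega)$,
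\[
D_\epsilon=d\,\big(\widehat W(t+\epsilon)-\widehat W(t)\big)+o(\sqrt\epsilon),\qquad \E_tD_\epsilon=\epsilon\theta d+o(\epsilon).
\]
At a later time $s$, the change in wealth is $D_\epsilon\Gamma(t+\epsilon,s)$. Horizons in $[t,t+\epsilon]$ contribute $o(\epsilon)$ to the change in both moments. So the first moment changes by $\epsilon a\theta d+o(\epsilon)$ in $L^2$. Up to $o(\epsilon)$ in $L^1$, the second moment changes by
\[
\E_t\big[\tilde aD_\epsilon^2+2D_\epsilon U(t+\epsilon,X^{t,x}(t+\epsilon))\big]
=\epsilon\big[\tilde ad^2+2d\big(\theta U(t,x)+\tilde a(\kappa x+h(t))+q(t)\big)\big]+o(\epsilon).
\]
Therefore $J(t,x;\pi^\epsilon)-J(t,x;\pi)=\epsilon\gamma(2d\,\Psi(t,x)-\tilde ad^2)+o(\epsilon)$ in $L^1$. The best-response property is thus equivalent to $\Psi\equiv0$. By \eqref{eq:Psi2}, this proves (1).

\textbf{Step 3: proof of (2).} Write $X=\cX h$, $\chi=\cI h$, $S=\|X\|$ and $H=\|h\|/\sqrt\Delta$. The product rule for $(X,X)$, $(\chi,\chi)$ and $(X,\chi)$ gives
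\begin{equation}\label{eq:three}
\begin{gathered}
2w\ip hX=\Delta(S^2-H^2),\qquad 2\theta\ip h\chi=u\|\chi\|^2,\\
u\ip X\chi=\theta\ip h\chi+a\theta\ip hX .
\end{gathered}
\end{equation}
The second identity and $\lambda\Delta\le u^2$ give $\|\chi\|^2\le4\theta^2\|h\|^2/u^2\le(1-\omega)H^2$. Hence
\[
\frac2\lambda\ip{\cE h}h=H^2+S^2-\|\chi\|^2\ge S^2+\omega H^2 .
\]
So $\cE$ is coercive, and it is invertible by the Lax--Milgram theorem.

The equation $\psi(\kappa)=0$ says that $\theta\Delta/(uw)=1/(m+a)$. With \eqref{eq:three}, this yields
\[
\|X-\chi\|^2=S^2-\frac{2a\theta}u\ip hX=\frac{mS^2+aH^2}{m+a}\le\max(S,H)^2 .
\]
Put $M=\|Y\|+\sqrt\Delta\,\|\varrho\|/\lambda$. The hypothesis of (2) now implies
\begin{equation}\label{eq:key}
S^2+\omega H^2\le2M\max(S,H).
\end{equation}
If $H\ge S$, then \eqref{eq:key} gives $S\le\omega^{-1/2}M$ and $H\le2M/\omega$.

Suppose instead that $H\le S$. The first identity in \eqref{eq:three} can be written as $\|h+wX\|=\bar wS$. So $\|h\|\ge(\bar w-w)S$, that is, $H^2\ge\frac{\bar w-w}{\bar w+w}S^2$. Then \eqref{eq:key} gives $H\le S\le\Lambda M$. Both cases yield the stated bounds. \qed

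\section{Proof of Theorem \ref{th:mf}}\label{app:mf}

\textbf{Part (1).} Let $Y\in\cH$ be $\mathcal F^B$-adapted. By Theorem \ref{th:br}, each type has a unique best response to $\phi Y$. Its wealth $X^Y=x_0\Gamma(0,\cdot)+\cX h$ depends continuously on the type. For each type, $\|X^Y-X^{Y'}\|\le\phi\Lambda\|Y-Y'\|$. By Minkowski's inequality, the map $Y\mapsto\E[X^Y\mid\mathcal F^B]$ is a contraction with constant $\E[\phi\Lambda]$. Its fixed points correspond exactly to the MFEs.

\medskip\noindent\textbf{Part (2).} The scaling $K_{ij}=O(1/n)$ is familiar from time-consistent games; see \cite{HY}. We combine it with a degree argument. For $x\in\R^n$, put
\[
|x|_*=\frac1n\sum_j|x_j|,\qquad |x|_i=|x_i|+|x|_* .
\]
Use the affine functions $\mathsf h_i(x)=v_i\pi_i(x)-\kappa_ix_i$ as coordinates on the space of affine profiles, and write $\kappa_i'=v_iK_{ii}$. For $L>0$, let $\cO$ be the set of admissible profiles such that
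\begin{equation}\label{eq:O}
\max_i|\kappa_i'-\kappa_i|<n^{-1/2},\qquad \max_i\sup_x\frac{|\pi_i(x)|+\|X_i^x\|}{1+|x|_i}<L .
\end{equation}
This set is open and bounded. By Fatou's lemma, its closure consists of admissible profiles. It contains $\mathsf h=0$ when $L$ is large.

Let $\Phi_i$ be as in \eqref{eq:Phi}. Suppose that $\mathsf h\in\overline\cO$ and $\vartheta\in(0,1]$ satisfy
\begin{equation}\label{eq:hom}
(1-\vartheta)\,\mathsf h_i=\vartheta\,\Phi_i/v_i\qquad\text{for all }i .
\end{equation}
We show that $\mathsf h\in\cO$, for a suitable $L$ and all large $n$. Homotopy invariance of the Brouwer degree then gives a zero of $\Phi$ in $\cO$, which is an equilibrium. Below, $C$ is independent of $L$ and $n$, while $C_L$ may depend on $L$ but not on $n$.

\textbf{Step 1: the diagonal.} Let $\Xi^j=X^{e_j}-X^0$. Letting $x\to\infty$ along $e_j$ in \eqref{eq:O} gives
\begin{equation}\label{eq:tame}
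|K_{ij}|+\|\Xi_i^j\|\le L\big(\mathbf 1_{\{i=j\}}+1/n\big),\qquad \|\ell_i\cdot\Xi^j\|\le L\big(\mathbf 1_{\{i=j\}}+3/n\big).
\end{equation}
We have $g_{ij}=\ip{\ell_i\cdot\Xi^j}1$ and $(P_i)_{jl}=\ip{\ell_i\cdot\Xi^j}{\ell_i\cdot\Xi^l}$. Let $\Gamma_i$ and $\Gamma_i'$ be the processes $\Gamma(0,\cdot)$ of agent $i$ for the slopes $\kappa_i$ and $\kappa_i'$.

The process $\Xi_i^i$ is generated by a strategy of the form \eqref{eq:semi}, with slope $\kappa_i'$ and input $v_i\sum_{j\ne i}K_{ij}\Xi_j^i$. This input has norm at most $C_L/n$. For large $n$, the number $\Delta_i(\kappa_i')$ is bounded below. Therefore $\zeta_i:=\ell_i\cdot\Xi^i$ satisfies $\|\zeta_i-\Gamma_i'\|\le C_L/n$.

It follows that $g_{ii}$ and $(P_i)_{ii}$ are within $C_L/n$ of $a_i(\kappa_i')$ and $\tilde a_i(\kappa_i')$. By \eqref{eq:tame}, the coefficient of $x_i$ in $\Phi_i/v_i$ is then within $C_L/n$ of $-\psi_i(\kappa_i')$. So \eqref{eq:hom} gives
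\[
\big|(1-\vartheta)(\kappa_i'-\kappa_i)+\vartheta\psi_i(\kappa_i')\big|\le C_L/n .
\]
By Lemma \ref{lem:root} and compactness, $\psi_i'\ge1/C$ on a uniform neighborhood of $\kappa_i$. Hence
\begin{equation}\label{eq:diag}
|\kappa_i'-\kappa_i|\le C_L/n,\qquad \|\zeta_i-\Gamma_i\|\le C_L/n .
\end{equation}
In particular, the first inequality in \eqref{eq:O} is strict for large $n$.

\textbf{Step 2: the wealth.} Formula \eqref{eq:Phi} can be written as $\Phi_i=\Phi_i[\zeta_i]$, where
\[
\Phi_i[\zeta](x)=\beta_i\ip\zeta1\big(m_ix_i+\nu_i+G_i(x)\big)-\beta_i\ip\zeta{Z_i^x}-\sum_j\Sigma_{ij}\pi_j(x)\ip\zeta{\ell_i\cdot\Xi^j}.
\]
By \eqref{eq:O}, \eqref{eq:tame} and \eqref{eq:diag}, we have $|\Phi_i(x)-\Phi_i[\Gamma_i](x)|\le C_L(1+|x|_i)/n$.

Now fix $X=X^x$. Apply Step 1 of Appendix \ref{app:br} to agent $i$, with the processes $h_i=\mathsf h_i(X)$ and $Y=\phi_i\bar X^n$. By the Markov property, $G(t,X_i(t))=G_i(X(t))$. Likewise, $U(t,X_i(t))$ is the affine function $x'\mapsto\ip{\Gamma_i}{Z_i^{x'}}$ evaluated at $X(t)$. Computing its coefficient of $\dd\widehat W_i$ in two ways gives
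\[
\tilde a_i(\kappa_iX_i+h_i)+q=\frac1{v_i}\sum_j\Sigma_{ij}\pi_j(X)\ip{\Gamma_i}{\ell_i\cdot\Xi^j}.
\]
So $\Phi_i[\Gamma_i](X(t))=v_i\Psi(t,X_i(t))$. Using \eqref{eq:Psi2} and \eqref{eq:O}, we obtain
\begin{equation}\label{eq:approx}
\frac{\Phi_i(X)}{v_i}=\theta_ia_i\nu_i+\lambda\phi_i(\cX_i-\cI_i)^*\bar X^n-\cE_ih_i+\varrho_i,\qquad \|\varrho_i\|\le\frac{C_L}n(1+|x|_i).
\end{equation}
By \eqref{eq:hom}, $\ip{\Phi_i(X)}{h_i}\ge0$, so Theorem \ref{th:br}(2) applies. Since $X_i=x_i\Gamma_i+\cX_ih_i$, we get for $n\ge C_L$
\[
\|X_i\|\le\phi_i\Lambda_i\|\bar X^n\|+C(1+|x|_i).
\]
Averaging over $i$ gives $\delta\|\bar X^n\|\le C(1+|x|_*)$. Consequently,
\begin{equation}\label{eq:Xb}
\|X_i^x\|\le C(1+|x|_i),\qquad \|\Xi_i^j\|\le C\big(\mathbf 1_{\{i=j\}}+1/n\big),
\end{equation}
now with constants independent of $L$.

\textbf{Step 3: the positions.} The quadratic function $S(x)=\|X_i^x\|^2$ satisfies $\mathcal AS=\lambda S-\lambda x_i^2$. Its Hessian is $2P$, with $P_{jl}=\ip{\Xi_i^j}{\Xi_i^l}$, and its gradient is $\partial_jS=2\ip{\Xi_i^j}{X_i^x}$. By Step 1, $P_{ii}\ge1/C$ for large $n$. The Schur product theorem and \eqref{eq:Xb} give, with $\pi=\pi(x)$,
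\[
\xi_i^2P_{ii}\pi_i^2\le\pi^\top(\Sigma\circ P)\pi\le\lambda S+\sum_j|rx_j+\beta_j\pi_j|\,|\partial_jS|\le C(1+|x|_i)(1+|x|_i+|\pi|_i).
\]
Hence $|\pi_i|\le C(1+|x|_i)+\frac14|\pi|_i$. Averaging over $i$ gives $|\pi|_*\le C(1+|x|_*)$, and then $|\pi_i|\le C(1+|x|_i)$.

The second quantity in \eqref{eq:O} is therefore bounded by a constant independent of $L$. Choose $L$ larger than this constant, and then choose $n_0$. This proves $\mathsf h\in\cO$. The bounds claimed in (2) follow from \eqref{eq:O}, \eqref{eq:tame} and \eqref{eq:diag}.

\medskip\noindent\textbf{Part (3).} The probability estimate is Hoeffding's inequality. Condition on the types. In equilibrium, the left side of \eqref{eq:approx} is zero. The MFE input $h_i^\infty$ satisfies \eqref{eq:br} in the filtration of the $n$-agent game, by the observation after \eqref{eq:adj}. Subtracting the two equations gives
\[
\cE_i(h_i-h_i^\infty)=\lambda\phi_i(\cX_i-\cI_i)^*(\bar X^n-\bar X)+\varrho_i,\qquad \|\varrho_i\|\le C/n .
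\]
Put $E_n=\|\bar X^n-\bar X\|$. Theorem \ref{th:br}(2) yields
\[
\|X_i-X_i^\infty\|\le\phi_i\Lambda_iE_n+C/n,\qquad \|h_i-h_i^\infty\|\le C(E_n+1/n).
\]
Averaging the first bound gives $|E_n-R_n|\le(1-\delta)E_n+C/n$. Both stated inequalities follow. Finally, without conditioning on the types, the $X_j^\infty(t)$ are independent and identically distributed given $B$, with mean $\bar X(t)$. This gives the formula for $\E R_n^2$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

The last assertion is Corollary \ref{cor:hom}. Suppose that an MFE exists, and put $Z=X-\phi\bar X$. Then $\|X\|>0$, because $x_0\ne0$. We derive incompatible lower and upper bounds for $\|Z\|/\|X\|$.

\textbf{Step 1: lower bound.} Evaluate $G$ and $U$ along $X$, and put $F=a(mX+G)$. Let $Q=\tilde a(\kappa X+h)+q$ be the coefficient of $\dd\widehat W$ in $\dd U$. The drift of $U$ is $uU-\kappa Q-\lambda Z$. By \eqref{eq:Psi}, the condition $\Psi=0$ says that $Q=\theta(F-U)$. The product rule therefore gives
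\begin{align*}
0&\ge(2u-\lambda)\|U\|^2-2\kappa\ip UQ-2\lambda\ip UZ+\|Q\|^2\\
&=\bar w^2\|U\|^2-2\ip U{\lambda Z+\theta wF}+\theta^2\|F\|^2 .
\end{align*}
Hence $\|\lambda Z+\theta wF\|\ge\bar w\theta\|F\|$, and so $\lambda\|Z\|\ge\theta(\bar w-w)\|F\|$.

Minkowski's inequality gives $\|G\|\le2\|Z\|\le4\|X\|$. The equation $\psi(\kappa)=0$ reads $\theta a(m+a)(\bar w^2-w^2)=\lambda w$. Since $a<2$, we obtain for $m\ge4$
\[
\frac{\|Z\|}{\|X\|}\ge\frac w{\bar w+w}\cdot\frac{m-4}{m+2}.
\]
As $m\to\infty$, we have $\Delta=uw/(\theta(m+a))\to0$. So $w\to\bar w$, and the right side tends to $1/2$. Fix $m$ so large that the right side exceeds $1-\phi$. With $v$ fixed, neither this bound nor $\Delta$ depends on $\xi$.

\textbf{Step 2: upper bound.} The operator $\cE$ restricts to a coercive operator on the $\mathcal F^B$-adapted processes. By uniqueness in \eqref{eq:br}, $h$ is $\mathcal F^B$-adapted. Thus $V=X-\bar X$ satisfies
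\[
\dd V=(\lambda-u)V\,\dd t+\kappa V\,\dd\widehat W+\frac\xi v(\kappa\bar X+h)\,\dd W,\qquad V(0)=0 .
\]
Since $V$ is orthogonal to all $\mathcal F^B$-adapted processes, the product rule gives
\[
\sqrt\Delta\,\|V\|=\frac\xi v\|\kappa\bar X+h\|\le\frac\xi v\|\kappa X+h\| .
\]
The product rule for $X$ gives $\bar w^2\|X\|^2=\lambda x_0^2+\|h+wX\|^2$. So $\|\kappa X+h\|\le(\bar w+\theta)\|X\|$. As $Z=(1-\phi)X+\phi V$, we conclude that
\[
\frac{\|Z\|}{\|X\|}\le1-\phi+\frac{\xi(\bar w+\theta)}{v\sqrt\Delta}.
\]
For small $\xi$, this contradicts Step 1. \qed

\end{document}
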